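\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\I}{\mathrm{i}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{A Schoenberg--Whitney theorem for $L$-splines with complex frequencies under a step size condition independent of the order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $L$ be a linear differential operator of order $N\ge2$ with constant complex coefficients, and let $W$ be the width of the smallest horizontal strip containing its characteristic roots. We prove that the Schoenberg--Whitney theorem holds for $L$-splines if consecutive knots (end points included), or consecutive interpolation points, are at most $\pi/W$ apart. No constant larger than $\pi$ works for all orders. For simple knots and simple interpolation points less than $\pi/W$ apart, we compare the Lagrange splines pointwise with the polynomial ones, with constants independent of the order. If $L$ is a product of two real operators of order $m\ge2$, and the largest step size $h$ satisfies $Wh<m\pi/(m-1)$ for both factors, then the band matrix $R$ of natural interpolation is totally positive and invertible. This yields an $O(n)$ algorithm for $n$ knots.
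\end{abstract}

\section{Introduction}

Data with seasonal or damped oscillating components are often fitted by splines whose pieces solve a differential equation $Lg=0$, where $L$ is chosen so that the expected oscillations are reproduced exactly, see \cite{HR}. A typical solution space is spanned by
\begin{equation}\label{model}
1,\quad e^{\xi t},\quad \cos\omega t,\quad \sin\omega t .
\end{equation}
Kounchev, Render and Tsachev \cite{KRT} extended the $O(n)$ algorithm for natural cubic splines (see \cite{Re}) to operators of order $4$ with complex frequencies $\lambda_0,\dots,\lambda_3$. Their tridiagonal matrix $R$ is defined when all step sizes are smaller than
\begin{equation}\label{delta}
\min\left\{\frac{2\pi}{|\im(\lambda_1-\lambda_0)|},\ \frac{2\pi}{|\im(\lambda_3-\lambda_2)|}\right\}.
\end{equation}
They prove that $R$ is diagonally dominant, hence invertible, for several special frequency vectors. They prove the same for two conjugation invariant pairs of frequencies if the steps are sufficiently small, and they propose to estimate the critical step size. Clamped end conditions for $(d^2/dt^2-\xi^2)^2$ are treated in \cite{KRST}. Behind this lies a basic question: \emph{how fine must the mesh be, in terms of the frequencies, for interpolation by $L$-splines to work as it does for polynomial splines?} We answer it with the best constant that is valid for all orders.

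For $\Lambda=(\lambda_1,\dots,\lambda_N)\in\mathbb{C}^N$ with $N\ge2$ put
\[
L_\Lambda=\prod_{j=1}^N\Big(\frac{d}{dx}-\lambda_j\Big),\qquad E(\Lambda)=\{f:L_\Lambda f=0\},
\]
and
\[
\alpha=\min_j\im\lambda_j,\qquad \beta=\max_j\im\lambda_j,\qquad W=W(\Lambda)=\beta-\alpha .
\]
We call $\Lambda$ \emph{conjugation invariant} if $L_\Lambda$ has real coefficients. Our hypothesis on the mesh is the following, where $u_+=\max\{u,0\}$.

\begin{condition}\label{cond}
A sequence $\tau_1\le\dots\le\tau_M$ is called \textbf{admissible} for $\Lambda$ if
\begin{equation}\label{adm}
\sum_{l=1}^{M-1}\big(W(\tau_{l+1}-\tau_l)-\pi\big)_+<\pi .
\end{equation}
\end{condition}

Every sequence with steps at most $\pi/W$ is admissible, however long it is. A single step $h$ is admissible if $h<2\pi/W$, as in (\ref{delta}). Admissibility is preserved when we pass to a block of consecutive terms, insert points between $\tau_1$ and $\tau_M$, perturb the points slightly, or decrease $W$.

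Let us review what is known. Interpolation at points $x_1,\dots,x_{N+k}$ by polynomial splines of order $N$ with knots $t_1,\dots,t_k$ is uniquely solvable exactly when
\begin{equation}\label{SW}
x_j<t_j<x_{j+N}\qquad\text{for }j=1,\dots,k.
\end{equation}
This is the theorem of Schoenberg and Whitney \cite{SW}. Karlin and Ziegler \cite{KZ} extended it to multiple points and to Chebyshevian splines, which covers real $\Lambda$. For non-real frequencies one usually assumes that $L$ has the form $L_1^*L_1$ \cite{SV}, that the mesh is sufficiently fine \cite[Chapter 10]{Sc}, or that $E(\Lambda)$ is a real extended Chebyshev space on the support of each B-spline. In the last approach, the general lower bound $2\pi/W$ for the critical length (see \cite{CMP} for this notion) leads to steps of size $O(1/(NW))$. Mazure \cite{Ma} characterizes the real spline spaces with good B-spline bases by the existence of suitable weight functions. Explicit bounds, less restrictive than ours, are known for special families such as trigonometric splines \cite{LW} and polynomials augmented by $\cos\omega t$ and $\sin\omega t$ \cite{KS}.

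The paper is organized as follows. Section 2 collects the facts about the fundamental function that we need. In Section 3 we bound the number of zeros of a complex-valued $L$-spline of compact support. The tool is Voorhoeve's Rolle theorem for the variation of the argument, together with his device of ordering the frequencies by their imaginary parts \cite{Vo}; we use the integral-geometric proof of Khovanskii and Yakovenko \cite{KY}. Applied once, this method gives an error term proportional to the total length of the interval. Our observation is that the error disappears if one applies it twice, in opposite orders, and combines the two results step by step by the triangle inequality on the circle.

In Section 4 we deduce the main theorem. For every $\Lambda\in\mathbb{C}^N$, \emph{condition (\ref{SW}) is necessary and sufficient for unique solvability, provided that either the knots together with the end points, or the interpolation points, are admissible}. Multiple knots and Hermite data are allowed, under the usual restriction on their combined multiplicity. The real parts of the frequencies are arbitrary.

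Section 5 is concerned with stability. Suppose that knots and interpolation points are simple, and that the interpolation points together with $x$ have steps at most $h<\pi/W$. We show that the Lagrange splines satisfy
\[
\ell_j(x;\Lambda)=e^{\mu(x-x_j)}\,\ell_j(x;0),
\]
where $\ell_j(\,\cdot\,;0)$ is the polynomial Lagrange spline. The number $\mu$ lies in the smallest rectangle with sides parallel to the axes containing the frequencies, enlarged to the left and to the right by $-h^{-1}\log\cos(Wh/2)$.

In Section 6 we treat natural splines for $L=L_{\Lambda_2}L_{\Lambda_1}$ with conjugation invariant $\Lambda_1,\Lambda_2\in\mathbb{C}^m$. The matrix $R$ is totally positive and invertible if all step sizes are smaller than
\begin{equation}\label{deltam}
\frac{m}{m-1}\,\min\left\{\frac{\pi}{W(\Lambda_1)},\ \frac{\pi}{W(\Lambda_2)}\right\}.
\end{equation}
For $m=2$ this is (\ref{delta}), so for conjugation invariant pairs the algorithm of \cite{KRT} needs no further smallness assumption. Natural end conditions for factors with non-real coefficients are not treated.

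In Section 7 we show that in Sections 4 and 6 no constant larger than $\pi$ works for all orders. We do not determine the best constant for a fixed order.

\section{The fundamental function and splines of compact support}

The \emph{fundamental function} is
\[
\Phi_\Lambda(x)=\frac1{2\pi\I}\oint\frac{e^{xz}\,dz}{(z-\lambda_1)\cdots(z-\lambda_N)},
\]
where the contour surrounds all frequencies. It is entire in $(x,\Lambda)$ and symmetric in the frequencies. Moreover $\Phi_{(\lambda)}(x)=e^{\lambda x}$, and
\begin{equation}\label{rec}
\Big(\frac{d}{dx}-\lambda_1\Big)\Phi_{\Lambda}=\Phi_{(\lambda_2,\dots,\lambda_N)},\qquad
\Phi_{-\Lambda}(-x)=(-1)^{N-1}\Phi_\Lambda(x).
\end{equation}
For $0\le r<N$ the derivative $\Phi_\Lambda^{(r)}$ vanishes at $0$ to the exact order $N-1-r$. Hence these derivatives form a basis of $E(\Lambda)$.

We write $f^+$ for the function equal to $f$ on $[0,\infty)$ and to $0$ elsewhere. Let $\tau=(\tau_1\le\dots\le\tau_M)$ contain no point more than $N$ times, and let $r_l$ be the number of indices $j<l$ with $\tau_j=\tau_l$. Consider the functions
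\begin{equation}\label{trunc}
s(x)=\sum_{l=1}^M c_l\,\big(\Phi_\Lambda^{(r_l)}\big)^+(x-\tau_l),\qquad c_l\in\mathbb{C}.
\end{equation}
The coefficients $c_l$ are determined by $s$. The space $\Sp(\Lambda,\tau)$ of \emph{$L$-splines with knots $\tau$} is the sum of $E(\Lambda)$ and the space of all functions (\ref{trunc}). It has dimension $N+M$. Its elements are the right continuous functions which are piecewise in $E(\Lambda)$ and of class $C^{N-1-r}$ near a knot of multiplicity $r$. By $\Sp_0(\Lambda,\tau)$ we denote the space of functions (\ref{trunc}) which vanish for $x>\tau_M$.

\begin{lemma}\label{dual}
(a) The function (\ref{trunc}) belongs to $\Sp_0(\Lambda,\tau)$ if and only if
\begin{equation}\label{ann}
\sum_{l=1}^M(-1)^{r_l}c_l\,f^{(r_l)}(\tau_l)=0\qquad\text{for all }f\in E(-\Lambda).
\end{equation}
In particular $\dim\Sp_0(\Lambda,\tau)\ge M-N$.

(b) Let $\tau$ and $t=(t_1,\dots,t_k)$ be strictly increasing. Then $\sum_l c_lg(\tau_l)=0$ for all $g\in\Sp(\Lambda,t)$ if and only if
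\[
s^*(x)=\sum_l c_l\,\Phi_{-\Lambda}^+(x-\tau_l)
\]
belongs to $\Sp_0(-\Lambda,\tau)$ and vanishes at $t_1,\dots,t_k$.
\end{lemma}

\begin{proof}
(a) For $x>\tau_M$ we have $s(x)=\sum_l c_l\Phi_\Lambda^{(r_l)}(x-\tau_l)$. This element of $E(\Lambda)$ is zero if and only if its derivatives of order $j=0,\dots,N-1$ vanish at $0$. These are the equations (\ref{ann}) for the basis $f(u)=\Phi^{(j)}_\Lambda(-u)$ of $E(-\Lambda)$.

(b) By (a), the functional annihilates $E(\Lambda)$ if and only if $s^*\in\Sp_0(-\Lambda,\tau)$. In that case (\ref{rec}) gives
\[
s^*(t_j)=-\sum_{\tau_l>t_j}c_l\,\Phi_{-\Lambda}(t_j-\tau_l)=(-1)^N\sum_l c_l\,\Phi_\Lambda^+(\tau_l-t_j).
\]
Up to sign, this is the value of the functional at $\Phi^+_\Lambda(\,\cdot-t_j)$.
\end{proof}

If $\tau$ is strictly increasing, the support of a non-zero $s\in\Sp_0(\Lambda,\tau)$ is a union of disjoint intervals $[\tau_p,\tau_q]$, and in each of them $s$ has finitely many zeros. The function equal to $s$ on such an interval and to $0$ elsewhere is called a \emph{component} of $s$. It belongs to $\Sp_0(\Lambda,(\tau_p,\dots,\tau_q))$ and has the coefficients $c_p,\dots,c_q$.

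\section{Zeros of complex $L$-splines}

For real $u$ let $\|u\|$ be the distance from $u$ to $2\pi\mathbb{Z}$. Let $J$ be an open interval, and let $f:J\to\mathbb{C}$ have finitely many discontinuities. For $y\in\mathbb{R}$ we define
\[
V_y(f;J)=\sup\sum_{\nu=1}^p\big\|\arg f(u_\nu)-\arg f(u_{\nu-1})-y(u_\nu-u_{\nu-1})\big\|,
\]
where the supremum is over all $u_0<\dots<u_p$ in $J$ at which $f\ne0$. This is the variation of the argument of $e^{-\I yx}f(x)$. For a real function $F$ let $S^-(F;J)$ be the number of its sign changes on $J$, zeros being ignored. We omit $J$ if $J=\mathbb{R}$. Part (a) of the next lemma is Crofton's formula for the circle.

\begin{lemma}\label{var}
(a) $\displaystyle V_y(f;J)=\int_0^\pi S^-\big(\re(e^{-\I\theta-\I yx}f);J\big)\,d\theta$.

(b) If $f$ vanishes outside an interval of length $T$, then $V_y(f)\ge V_{y'}(f)-|y-y'|T$.

(c) If $f$ has no zero in $J$, then $V_\alpha(f;J)+V_\beta(f;J)\ge W|J|$.
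\end{lemma}

\begin{proof}
(a) We may assume $y=0$. For $z,w\ne0$, the numbers $\re(e^{-\I\theta}z)$ and $\re(e^{-\I\theta}w)$ have opposite signs for a set of $\theta\in[0,\pi)$ of measure $\|\arg z-\arg w\|$. So the formula holds if both sides are computed on a finite set $U$ of points at which $f\neq0$.

Let $U$ increase to the set of all rational points and points of discontinuity at which $f\ne0$. Any other point with $f\ne0$ can be replaced by a nearby rational one. Hence the left side increases to $V_0(f;J)$, and the integrand increases to $S^-(\re(e^{-\I\theta}f);J)$ for each $\theta$. Monotone convergence gives the claim.

(b) This is the triangle inequality for $\|\cdot\|$.

(c) If $\delta>0$ and $W\delta\le\pi$, then $\|u-\alpha\delta\|+\|u-\beta\delta\|\ge W\delta$ for all $u$. Sum this over fine partitions of compact subintervals of $J$.
\end{proof}

All later results rest on the next inequality.

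\begin{theorem}\label{zeros}
Let $\Lambda\in\mathbb{C}^N$, $\tau_1<\dots<\tau_M$ and $h_l=\tau_{l+1}-\tau_l$. Let $s\in\Sp_0(\Lambda,\tau)$ have support $[\tau_1,\tau_M]$, and let $Z$ be the number of its distinct zeros in $(\tau_1,\tau_M)$. Write $c_l=(-1)^l|c_l|e^{\I\varphi_l}$, with an arbitrary $\varphi_l\in\mathbb{R}$ if $c_l=0$, and put $\eta_l=\varphi_{l+1}-\varphi_l$. Then
\begin{equation}\label{main}
\sum_{l=1}^{M-1}\Big(\|\eta_l-\alpha h_l\|+\|\eta_l-\beta h_l\|-Wh_l\Big)\le2\pi(M-N-1-Z).
\end{equation}
If $\tau$ is admissible, then $Z\le M-N-1$.
\end{theorem}

\begin{proof}
1. Put $T=\tau_M-\tau_1$ and $y_j=\im\lambda_j$. For $0\le j<N$ let
\[
s_j(x)=\sum_l c_l\,\Phi^+_{(\lambda_{j+1},\dots,\lambda_N)}(x-\tau_l),
\]
so that $s_0=s$. Let $s_N=c$ be the function equal to $c_l$ at $\tau_l$ and to $0$ elsewhere. None of these functions is identically zero, and by (\ref{rec}) they all vanish outside $[\tau_1,\tau_M]$. For $1\le j\le N$ and $\theta\in[0,\pi)$ put
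\[
F(x)=\re\big(e^{-\I\theta-\lambda_jx}s_{j-1}(x)\big),\qquad G(x)=\re\big(e^{-\I\theta-\lambda_jx}s_j(x)\big).
\]
Then $F(x)=\int_{-\infty}^xG(u)\,du$ if $j<N$, and $F(x)=\sum_{u\le x}G(u)$ if $j=N$. The positive factor $e^{-x\re\lambda_j}$ does not affect signs. So by Lemma \ref{var}(a) the integrals of $S^-(F)$ and $S^-(G)$ over $\theta$ are $V_{y_j}(s_{j-1})$ and $V_{y_j}(s_j)$.

2. Let $j\ge2$. With at most one exceptional $\theta$, the function $F$ is not identically zero. Suppose that it takes non-zero values of alternating sign at $u_0<\dots<u_p$, and add one point on each side of the support. The $p+2$ increments of $F$ between these points alternate in sign. If $u<v$ and $F(v)\ne F(u)$, then $G$ has the sign of $F(v)-F(u)$ somewhere in $(u,v]$. Hence $S^-(G)\ge S^-(F)+1$. Integration and Lemma \ref{var}(b) give
\begin{equation}\label{step}
V_{y_j}(s_j)\ge V_{y_j}(s_{j-1})+\pi\ge V_{y_{j-1}}(s_{j-1})+\pi-|y_j-y_{j-1}|\,T .
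\end{equation}

3. Let $j=1$. The zeros of $s$ divide $(\tau_1,\tau_M)$ into open intervals $J_0,\dots,J_Z$. Since $N\ge2$, the function $F$ is continuous, and it vanishes at $\tau_1$ and $\tau_M$. For all but finitely many $\theta$ it does not vanish identically on any $[\tau_l,\tau_{l+1}]$. It then has finitely many zeros in $(\tau_1,\tau_M)$, and their number is at least $Z+\sum_\nu S^-(F;J_\nu)$. Between any two consecutive zeros of $F$ in $[\tau_1,\tau_M]$ the function $G$ takes both signs. Thus $S^-(G)\ge Z+1+\sum_\nu S^-(F;J_\nu)$, and integration gives
\begin{equation}\label{first}
V_{y_1}(s_1)\ge\pi(Z+1)+\sum_\nu V_{y_1}(s;J_\nu).
\end{equation}

4. Neither $s$ nor $c$ depends on the order of the frequencies. We combine (\ref{step}) and (\ref{first}) once for an order with $y_1\le\dots\le y_N$, and once for the reverse order. This yields
\begin{align*}
V_\beta(c)&\ge\pi(N+Z)-WT+\sum_\nu V_\alpha(s;J_\nu),\\
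V_\alpha(c)&\ge\pi(N+Z)-WT+\sum_\nu V_\beta(s;J_\nu).
\end{align*}
We add these inequalities and use Lemma \ref{var}(c):
\begin{equation}\label{both}
V_\alpha(c)+V_\beta(c)\ge2\pi(N+Z)-WT .
\end{equation}
On the other hand, the triangle inequality and $\|u+\pi\|=\pi-\|u\|$ show that
\[
V_y(c)\le\sum_l\|\eta_l+\pi-yh_l\|=\pi(M-1)-\sum_l\|\eta_l-yh_l\| .
\]
Inserting this and $T=\sum_l h_l$ into (\ref{both}), we obtain (\ref{main}).

5. The $l$-th summand in (\ref{main}) is at least $\|Wh_l\|-Wh_l\ge-2(Wh_l-\pi)_+$. If $\tau$ is admissible, the left side of (\ref{main}) therefore exceeds $-2\pi$. So the integer $M-N-1-Z$ is non-negative.
\end{proof}

\begin{corollary}\label{compact}
Let $\tau_1<\dots<\tau_M$ be admissible, $M\ge N$, and let $z_1<\dots<z_{M-N}$ satisfy $\tau_j<z_j<\tau_{j+N}$. If $s\in\Sp_0(\Lambda,\tau)$ vanishes at all $z_j$, then $s=0$. In particular $\Sp_0(\Lambda,\tau)=\{0\}$ if $M=N$.
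\end{corollary}

\begin{proof}
Otherwise take a component of $s$, with support $[\tau_p,\tau_q]$. The points $z_j$ with $p\le j\le q-N$ lie in $(\tau_p,\tau_q)$, so the component has $Z\ge q-p+1-N$ zeros there. Theorem \ref{zeros} gives $Z\le q-p-N$, a contradiction.
\end{proof}

\section{The Schoenberg--Whitney theorem}

Let $a<b$ and $k\ge0$. Consider knots and interpolation points
\[
a<t_1\le\dots\le t_k<b,\qquad a\le x_1\le\dots\le x_{N+k}\le b .
\]
The \emph{interpolation problem} asks for $g\in\Sp(\Lambda,t)$ with prescribed values of $g,g',\dots,g^{(r-1)}$ at each point that occurs $r$ times among the $x_j$.

\begin{theorem}\label{thmSW}
Let $\Lambda\in\mathbb{C}^N$, $N\ge2$, and suppose that no point occurs more than $N$ times among the knots and interpolation points together. Assume that at least one of the sequences
\[
(a,t_1,\dots,t_k,b)\qquad\text{and}\qquad(x_1,\dots,x_{N+k})
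\]
is admissible, for instance that all its steps are at most $\pi/W$. Then the interpolation problem is uniquely solvable for all data if and only if (\ref{SW}) holds.
\end{theorem}

For $\Lambda=0$ this is the theorem of Karlin and Ziegler \cite{KZ}, see also \cite[Chapter XIII]{dB}. We use that case in the last step of the proof.

\begin{proof}
We form the collocation matrix with the basis $\Phi_\Lambda,\dots,\Phi_\Lambda^{(N-1)}$ of $E(\Lambda)$, followed by the $k$ truncated functions from (\ref{trunc}) for the knots $t$. The bound on the multiplicities ensures that the prescribed derivatives are continuous at the interpolation points.

1. \emph{Necessity.} Suppose $x_j\ge t_j$. On $[t_j,\infty)$ the first $N+j$ basis functions agree with elements of $E(\Lambda)$. So the first $N+j$ columns have rank at most $N$ in the rows $j,\dots,N+k$, and at most $N+j-1$ altogether. Now suppose $x_{j+N}\le t_j$. Then the last $k-j+1$ columns vanish outside the last $k-j$ rows. In both cases the matrix is singular.

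From now on we assume (\ref{SW}). In steps 2 and 3 both $t$ and $x$ are strictly increasing.

2. \emph{Admissible interpolation points.} Suppose that $\sum_l c_lg(x_l)=0$ for all $g\in\Sp(\Lambda,t)$. By Lemma \ref{dual}(b), the spline $s^*$ lies in $\Sp_0(-\Lambda,x)$ and vanishes at $t_1,\dots,t_k$. Since $W(-\Lambda)=W(\Lambda)$, Corollary \ref{compact} gives $s^*=0$. So all $c_l$ vanish, and the matrix is invertible.

3. \emph{Admissible knots.} Choose $u_1<\dots<u_N<a$ and $b<v_1<\dots<v_N$ so close to $a$ and $b$ that
\begin{equation}\label{ext}
\tau=(u_1,\dots,u_N,t_1,\dots,t_k,v_1,\dots,v_N)
\end{equation}
is admissible. By the last assertion of Corollary \ref{compact}, the functions $\Phi_\Lambda(\,\cdot-u_j)$ form a basis of $E(\Lambda)$, and so do the functions $\Phi_\Lambda(\,\cdot-v_j)$. Hence each $g\in\Sp(\Lambda,t)$ agrees on $[a,b]$ with some $s\in\Sp_0(\Lambda,\tau)$. Condition (\ref{SW}) means that $\tau_j<x_j<\tau_{j+N}$ for $j=1,\dots,N+k$. If $g$ vanishes at all $x_j$, Corollary \ref{compact} gives $s=0$, and so $g=0$.

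4. \emph{Multiple points.} Approximate $t$ and $x$ by strictly increasing sequences $t^\nu$ in $(a,b)$ and $x^\nu$ in $[a,b]$. Choose an open interval $J\supset[\alpha,\beta]$ such that the admissible sequence still satisfies (\ref{adm}) with $|J|$ in place of $W$. For large $\nu$ this inequality and (\ref{SW}) hold for the approximating sequences as well. By steps 2 and 3, their collocation determinant has no zero in the convex open set
\[
\Omega=\{\Lambda'\in\mathbb{C}^N:\im\lambda_j'\in J\text{ for all }j\}.
\]

Within each group of coalescing interpolation points, replace the rows by their successive divided differences. Do the same with the columns of each group of coalescing knots. The resulting determinant $\Delta_\nu(\Lambda')$ is entire and has no zero in $\Omega$.

The function $\Phi^+_{\Lambda'}$ is of class $C^{N-2}$ and is smooth away from $0$, and these derivatives depend continuously on $\Lambda'$. Where a group of knots and a group of interpolation points have the same limit, the mixed divided differences have total order at most $N-2$. Therefore $\Delta_\nu$ converges locally uniformly to a non-zero constant multiple of the determinant $\Delta(\Lambda')$ of the given problem.

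For $\Lambda'=(\I\alpha,\dots,\I\alpha)\in\Omega$, the $L$-splines are the polynomial splines multiplied by $e^{\I\alpha x}$. So $\Delta(\Lambda')\ne0$ by the theorem of Karlin and Ziegler. By Hurwitz's theorem $\Delta$ has no zero in $\Omega$. In particular $\Delta(\Lambda)\neq0$.
\end{proof}

\begin{example}
Let $\Lambda\in\mathbb{C}^{2m}$ be arbitrary, and let $a<t_1<\dots<t_k<b$ have steps at most $\pi/W$. Prescribe $g(t_1),\dots,g(t_k)$, and $g,\dots,g^{(m-1)}$ at $a$ and $b$. Then $t_j=x_{j+m}$ and (\ref{SW}) holds. Thus the clamped interpolating $L$-spline exists and is unique.
\end{example}

In operation counts the order is fixed, and the evaluation of an exponential counts as one operation.

\begin{corollary}
In Theorem \ref{thmSW} let $t$ and $x$ be strictly increasing, let $(a,t_1,\dots,t_k,b)$ be admissible, and assume (\ref{SW}). Then the interpolant can be computed in $O(k)$ operations by Gaussian elimination without pivoting.
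\end{corollary}

\begin{proof}
Take $\tau$ from (\ref{ext}). By Lemma \ref{dual}(a), a linear system of fixed size yields a non-zero $B_j\in\Sp_0(\Lambda,(\tau_j,\dots,\tau_{j+N}))$. Its first coefficient is non-zero by Corollary \ref{compact}, so $B_1,\dots,B_{N+k}$ are linearly independent. We have $B_j(x_l)=0$ for $|j-l|\ge N$. Corollary \ref{compact}, applied to the initial blocks of $\tau$, shows that all leading principal minors of this band matrix are non-zero.
\end{proof}

\section{Comparison with polynomial splines}

Let knots and interpolation points be strictly increasing and satisfy (\ref{SW}). The \emph{Lagrange spline} $\ell_j(\,\cdot\,;\Lambda)\in\Sp(\Lambda,t)$ equals $1$ at $x_j$ and $0$ at the other interpolation points. We estimate it by examining the case of equality in (\ref{main}).

\begin{theorem}\label{thmcomp}
Let $\Lambda\in\mathbb{C}^N$, and let $t_1<\dots<t_k$ and $x_1<\dots<x_{N+k}$ satisfy (\ref{SW}). Let $x\in\mathbb{R}$. Suppose that neighbouring points of $\{x_1,\dots,x_{N+k},x\}$ have distance at most $h$, where $Wh<\pi$, and put
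\[
\kappa=-\frac1h\log\cos\frac{Wh}{2}.
\]
Then for each $j$
\begin{equation}\label{comp}
e^{-\kappa|x-x_j|}\,|\ell_j(x;\re\Lambda)|\le|\ell_j(x;\Lambda)|\le e^{\kappa|x-x_j|}\,|\ell_j(x;\re\Lambda)| .
\end{equation}
Moreover $\ell_j(x;\Lambda)=e^{\mu(x-x_j)}\ell_j(x;0)$ for a number $\mu$, depending on $j$ and $x$, with
\[
\alpha\le\im\mu\le\beta,\qquad \min_l\re\lambda_l-\kappa\le\re\mu\le\max_l\re\lambda_l+\kappa .
\]
\end{theorem}

For real $\Lambda$ and $k=0$, the second assertion is closely related to the monotonicity of quotients of generalized Vandermonde determinants, see \cite{KT}.

\begin{proof}
We may assume that $x$ is not an interpolation point. Adding $\I y$ to all frequencies multiplies $\ell_j(x;\Lambda)$ by $e^{\I y(x-x_j)}$, so we may also assume $\alpha=-\beta$. Then $\Lambda$, $\re\Lambda$ and $0$ belong to
\[
\Omega=\{\Lambda'\in\mathbb{C}^N:|\im\lambda_l'|<\pi/(2h)\text{ for all }l\}.
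\]
For $\Lambda'\in\Omega$ let $\alpha'$ and $\beta'$ be the smallest and the largest of the $\im\lambda'_l$.

1. Let $\tau_1<\dots<\tau_M$, with $M=N+k+1$, be the interpolation points together with $x$. If any one $\tau_l$ is removed, at most one step exceeds $h$, and this step is at most $2h$. So the remaining sequence is admissible for every $\Lambda'\in\Omega$.

By Theorem \ref{thmSW}, the functionals $g\mapsto\sum_l c_lg(\tau_l)$ annihilating $\Sp(\Lambda',t)$ form a space of dimension one. It is spanned by
\[
g\mapsto g(x)-\sum_{j}\ell_j(x;\Lambda')\,g(x_j),
\]
whose coefficients $c_l(\Lambda')$ are holomorphic on $\Omega$. By Cramer's rule, $c_l(\Lambda')\ne0$ if and only if interpolation at the points other than $\tau_l$ is uniquely solvable. By Theorem \ref{thmSW}, this does not depend on $\Lambda'\in\Omega$.

2. Let $s^*$ be the spline associated with this functional in Lemma \ref{dual}(b). Up to a factor, it is the only element of $\Sp_0(-\Lambda',\tau)$ that vanishes at $t_1,\dots,t_k$. Hence it has only one component, say with support $[\tau_p,\tau_q]$. Since $\dim\Sp_0(-\Lambda',(\tau_p,\dots,\tau_q))\ge q-p+1-N$, uniqueness also shows that at least $q-p-N$ of the knots lie in $(\tau_p,\tau_q)$.

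Apply (\ref{main}) to $s^*$ on $[\tau_p,\tau_q]$. The right side is at most $0$. Each summand on the left is non-negative, because $(\beta'-\alpha')h_l<\pi$. Therefore
\[
\|\eta_l+\alpha'h_l\|+\|\eta_l+\beta'h_l\|=(\beta'-\alpha')h_l\qquad\text{for }p\le l<q .
\]
This means that $-\eta_l\in[\alpha'h_l,\beta'h_l]$ modulo $2\pi$. Since $\varphi_l$ is arbitrary when $c_l=0$, none of $c_p,\dots,c_q$ can vanish. All other $c_l$ are zero, so by step 1 the indices $p$ and $q$ do not depend on $\Lambda'$.

The quotient $-c_l/c_{l+1}$ has argument $-\eta_l$ and so lies in the right half plane. Its principal logarithm is holomorphic on $\Omega$, with imaginary part in $[\alpha'h_l,\beta'h_l]$.

3. The point $x$ lies in $[\tau_p,\tau_q]$. If $x_j$ does not, then $\ell_j(x;\Lambda')=0$ on $\Omega$, and there is nothing to prove. Otherwise put
\[
\psi(\Lambda')=\frac1{|x-x_j|}\sum_l\log\Big(-\frac{c_l(\Lambda')}{c_{l+1}(\Lambda')}\Big),
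\]
where the sum is over the intervals $[\tau_l,\tau_{l+1}]$ between $x$ and $x_j$. Then
\begin{equation}\label{psi}
\ell_j(x;\Lambda')=\pm e^{(x-x_j)\psi(\Lambda')},\qquad\alpha'\le\im\psi(\Lambda')\le\beta',
\end{equation}
with a sign independent of $\Lambda'$. In particular $\psi$ is real on $\mathbb{R}^N$, and so it commutes with complex conjugation.

We take $\mu=\psi(\Lambda)-\psi(0)$, whose imaginary part lies in $[\alpha,\beta]$. Write $\Lambda=u+\I v$ with $u,v\in\mathbb{R}^N$. For real $r$, (\ref{psi}) gives
\[
\frac{d}{dr}\psi(ru)=\lim_{\varepsilon\downarrow0}\frac{\im\psi((r+\I\varepsilon)u)}{\varepsilon}\in[\min_l u_l,\max_l u_l].
\]
Hence $\psi(u)-\psi(0)$ lies in the same interval.

4. It remains to show that $|\re\psi(\Lambda)-\psi(u)|\le\kappa$. We may assume $W>0$. Since $|v_l|\le W/2$, the function
\[
H(z)=\tfrac12\big(\psi(u+2zv/W)+\psi(u-2zv/W)\big)-\psi(u)
\]
is holomorphic in the strip $|\im z|<\pi/(2h)$. By (\ref{psi}) it maps the strip into itself. It is even, $H(0)=0$, and $H(\I W/2)=\re\psi(\Lambda)-\psi(u)$.

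The odd function $\tanh(hz/2)$ maps the strip conformally onto the unit disc. Schwarz's lemma for a double zero therefore gives
\[
|\tanh(hH(z)/2)|\le|\tanh(hz/2)|^2 .
\]
At $z=\I W/2$, where $H$ is real, we obtain
\[
h\,|H(\I W/2)|\le\log\frac{1+\tan^2(Wh/4)}{1-\tan^2(Wh/4)}=-\log\cos\frac{Wh}2 .\qedhere
\]
\end{proof}

\begin{example}
Both bounds in (\ref{comp}) are attained. Let $\Lambda=(\I\omega,-\I\omega)$, $k=0$ and $0<\omega h<\pi/2$, so that $e^{-\kappa h}=\cos\omega h$. For $x_1=0$, $x_2=2h$ we have $\ell_2(h;\Lambda)=\ell_2(h;0)/\cos\omega h$. For $x_1=0$, $x_2=h$ we have $\ell_2(2h;\Lambda)=\ell_2(2h;0)\cos\omega h$.
\end{example}

\section{Total positivity of the matrix $R$}

A matrix is called \emph{totally positive} if all its minors are non-negative. In the real case it suffices to assume admissibility for short blocks of knots. The proof of the next result follows the knot insertion method of de Boor and DeVore \cite{dBD}, and Theorem \ref{thmSW} supplies the signs that this method requires.

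\begin{proposition}\label{bspl}
Let $\Lambda\in\mathbb{C}^m$, $m\ge2$, be conjugation invariant. Let $\tau_1\le\dots\le\tau_M$, $M>m$, contain no point more than $m$ times, and suppose that any $m$ consecutive terms are admissible. Then $\Sp_0(\Lambda,\tau)$ has a real basis
\[
B_j\in\Sp_0(\Lambda,(\tau_j,\dots,\tau_{j+m})),\qquad j=1,\dots,M-m,
\]
such that $B_j$ is positive immediately to the right of $\tau_j$ and immediately to the left of $\tau_{j+m}$. For all $z_1<\dots<z_p$ in $(\tau_1,\tau_M)$ the matrix $(B_j(z_l))$ is totally positive.
\end{proposition}

\begin{proof}
1. By Theorem \ref{thmSW} with $k=0$, Hermite interpolation from $E(-\Lambda)$ at any $m$ consecutive knots is uniquely solvable. By (\ref{ann}), the space $\Sp_0$ of a block of $m+d$ consecutive knots therefore has dimension $d$, for each $d\ge0$. Let $B_j$ span the space of the block $(\tau_j,\dots,\tau_{j+m})$.

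Suppose that $\tau_j$ occurs $r$ times and $\tau_{j+m}$ occurs $r'$ times in this block. Then $B_j$ vanishes to the exact order $m-r$ at $\tau_j$ from the right, and to the exact order $m-r'$ at $\tau_{j+m}$ from the left. Otherwise one end knot could be omitted, and $B_j$ would be zero. We normalize by $B_j^{(m-r)}(\tau_j+)=1$. Then $B_j$ is real, and it is positive near its left end.

The same construction applies to $\varepsilon\Lambda$ for $0\le\varepsilon\le1$. The coefficients of $B_j$ solve an invertible linear system which depends continuously on $\varepsilon$. So $B_j^{(m-r')}(\tau_{j+m}-)$ is real, non-zero and continuous in $\varepsilon$. For $\varepsilon=0$ we have a positive polynomial B-spline. Hence $B_j$ is also positive near its right end.

The orders of vanishing show that
\begin{equation}\label{order}
B_l=o(B_j)\ \text{ as }x\downarrow\tau_j\ \text{ if }l>j,\qquad
B_l=o(B_j)\ \text{ as }x\uparrow\tau_{j+m}\ \text{ if }l<j .
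\end{equation}
Thus the $B_j$ are linearly independent, and they form a basis.

2. Insert a knot in $(\tau_1,\tau_M)$, keeping all multiplicities at most $m$. The new sequence $\widetilde\tau$ satisfies the hypothesis; let $\widetilde B_j$ be its basis. The knots of $B_j$ are among $\widetilde\tau_j,\dots,\widetilde\tau_{j+m+1}$, so
\[
B_j=a_j\widetilde B_j+b_j\widetilde B_{j+1}.
\]
If $a_j\ne0$, then $B_j\sim a_j\widetilde B_j$ as $x\downarrow\widetilde\tau_j$ by (\ref{order}). Then $\widetilde\tau_j$ is the left end of the support of $B_j$, and $a_j>0$. In the same way $b_j\ge0$. So the change of basis is given by a bidiagonal matrix with non-negative entries, and such a matrix is totally positive.

3. Insert knots until each $z_l$ has multiplicity $m$. Exactly one of the final basis functions is non-zero at $z_l$, namely the one whose first $m$ knots equal $z_l$, and its value there is $1$. Hence $(B_j(z_l))$ consists of rows of a product of totally positive matrices, taken in their natural order. The Cauchy--Binet formula completes the proof.
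\end{proof}

Now let $\Lambda=(\Lambda_1,\Lambda_2)$ with $\Lambda_1,\Lambda_2\in\mathbb{C}^m$, and let $t_1<\dots<t_n$ with $n>m$. Let $g\in C^{2m-2}[t_1,t_n]$ belong to $E(\Lambda)$ between consecutive knots. We call $g$ a \emph{natural} $L$-spline if $L_{\Lambda_1}g$ and its first $m-2$ derivatives vanish at $t_1$ and $t_n$. Equivalently, $L_{\Lambda_1}g$, extended by zero, belongs to $\Sp_0(\Lambda_2,t)$. For $m=2$ this is the definition used in \cite{KRT}.

Assume that $\Lambda_1$ and $\Lambda_2$ are conjugation invariant and that all step sizes are smaller than (\ref{deltam}). For any $m$ consecutive knots, each of the $m-1$ summands in (\ref{adm}) is then less than $\pi/(m-1)$, both for $\pm\Lambda_1$ and for $\Lambda_2$. So Proposition \ref{bspl} provides bases $B_j$ of $\Sp_0(\Lambda_2,t)$ and
\[
B_j^*(x)=(-1)^m\sum_{l=j}^{j+m}Q_{lj}\,\Phi^+_{-\Lambda_1}(x-t_l)
\]
of $\Sp_0(-\Lambda_1,t)$. This defines an $n\times(n-m)$ band matrix $Q$ with $Q_{j+m,j}\ne0$. We put
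\[
R_{lj}=\int_{t_1}^{t_n}B_l^*(x)B_j(x)\,dx,\qquad l,j=1,\dots,n-m,
\]
so that $R_{lj}=0$ for $|l-j|\ge m$. In the self-adjoint case $\Lambda_2=-\Lambda_1$, the matrix $R$ is a Gram matrix and relation (\ref{QR}) below is classical \cite{AL}.

\begin{theorem}\label{thmR}
Let $n>m\ge2$, let $\Lambda_1,\Lambda_2\in\mathbb{C}^m$ be conjugation invariant, and let all step sizes $t_{j+1}-t_j$ be smaller than (\ref{deltam}).

(a) The matrix $R$ is totally positive, and all its principal minors are positive.

(b) For each $\mathbf{g}\in\mathbb{C}^n$ there is exactly one natural $L$-spline $g$ with $g(t_l)=\mathbf{g}_l$ for all $l$. It satisfies $L_{\Lambda_1}g=\sum_j\gamma_jB_j$, where
\begin{equation}\label{QR}
Q^T\mathbf{g}=R\gamma .
\end{equation}

(c) This spline can be computed in $O(n)$ operations, and no pivoting is needed to solve (\ref{QR}).
\end{theorem}

\begin{proof}
(a) The minor of $R$ with rows $l_1<\dots<l_p$ and columns $j_1<\dots<j_p$ equals
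\[
\int_{z_1<\dots<z_p}\det\big(B^*_{l_\mu}(z_\nu)\big)\,\det\big(B_{j_\mu}(z_\nu)\big)\,dz_1\cdots dz_p .
\]
The integrand is non-negative by Proposition \ref{bspl}. Suppose that $l_\mu=j_\mu$ for all $\mu$, and that each $z_\nu$ lies slightly to the right of $t_{j_\nu}$. Then both matrices are triangular with positive diagonal. So the principal minors are positive.

(b) In the sense of distributions $L_{-\Lambda_1}\Phi^+_{-\Lambda_1}=\delta_0$, and the formal transpose of $L_{\Lambda_1}$ is $(-1)^mL_{-\Lambda_1}$. Hence
\begin{equation}\label{peano}
\int_{t_1}^{t_n}B_j^*\,L_{\Lambda_1}g\,dx=\sum_lQ_{lj}\,g(t_l)\qquad\text{for all }g\in C^m[t_1,t_n].
\end{equation}
So every natural interpolant satisfies (\ref{QR}), which determines $\gamma$ by (a). By Theorem \ref{thmSW} with $k=0$, the equation $L_{\Lambda_1}g=\sum_j\gamma_jB_j$ has exactly one solution with prescribed values at $t_1,\dots,t_m$. This proves uniqueness.

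Conversely, define $\gamma$ by (\ref{QR}), and let $g$ be the solution with $g(t_l)=\mathbf{g}_l$ for $l\le m$. It is a natural spline, and (\ref{peano}) gives $\sum_lQ_{lj}(g(t_l)-\mathbf{g}_l)=0$ for all $j$. Since $Q_{j+m,j}\ne0$, induction shows that $g(t_l)=\mathbf{g}_l$ for all $l$.

(c) Each basis function, and each of the $O(n)$ entries in the bands of $Q$ and $R$, takes a bounded number of operations. By (a), Gaussian elimination without pivoting applies to the band matrix $R$. Finally, on each interval $[t_j,t_{j+m-1}]$ the spline is recovered from $L_{\Lambda_1}g$ and its $m$ values there by a linear system of fixed size.
\end{proof}

Total positivity thus takes over the role of diagonal dominance. By a result of de Boor and Pinkus \cite{dBP}, it also makes the elimination in (c) backward stable.

\begin{example}
For $m=2$, the functions $B_j$ and $B_j^*$ are positive multiples of the hat functions with value $1$ at $t_{j+1}$. After this rescaling $\gamma_j=L_{\Lambda_1}g(t_{j+1})$, and $Q$ and $R$ are the matrices of \cite{KRT}. For (\ref{model}) take $\Lambda_1=(0,\xi)$ and $\Lambda_2=(\I\omega,-\I\omega)$ with $\omega>0$. Then $R$ is totally positive and invertible for every real $\xi$, whenever all step sizes are smaller than $\pi/\omega$.
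\end{example}

\section{Optimality of the constant $\pi$}

At $N$ equidistant points with step size $h$, interpolation from $E(\Lambda)$ is uniquely solvable whenever $Wh<2\pi$, since the matrix is then equivalent to a (confluent) Vandermonde matrix. One might therefore expect the constant $2\pi$ for all meshes. This expectation is false, even for real operators.

\begin{theorem}
Let $C>\pi$, and let $\Lambda\in\mathbb{C}^N$ consist of $N/2$ copies of $\I$ and $N/2$ copies of $-\I$. For all sufficiently large even $N$, uniqueness fails for some problem of each of the following types:

(a) interpolation from $\Sp(\Lambda,t)$, where (\ref{SW}) holds and the interpolation points have steps less than $C/W$;

(b) interpolation from $\Sp(\Lambda,t)$, where (\ref{SW}) holds and $(a,t_1,\dots,t_k,b)$ has steps less than $C/W$;

(c) natural interpolation with $\Lambda_1=\Lambda_2=\Lambda$, where the knots have steps less than $C/W$.
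\end{theorem}

\begin{proof}
Here $W=2$. Write $N=2q+2$. Choose $0<\varepsilon<1/3$ with $2\pi/(2-5\varepsilon)<C$, and put $p=\pi/(1-3\varepsilon)$ and $d=1/\varepsilon$. Let
\[
P(x)=e^{\I x}\prod_{j=1}^q(x-jp-\I d),\qquad f=\re P\in E(\Lambda).
\]
Then $f=|P|\cos\varphi$, where the continuous argument $\varphi$ of $P$ satisfies
\[
\varphi'(x)=1+\sum_{j=1}^q w(x-jp),\qquad w(u)=\frac{d}{u^2+d^2}.
\]
The function $w$ is unimodal, with integral $\pi$ and maximum $\varepsilon$. Comparing the sum with the integral, we get
\[
\sum_{j\in\mathbb{Z}}w(x-jp)\ge\frac\pi p-\varepsilon=1-4\varepsilon .
\]
Choose a positive integer $K$, independent of $q$, with $2\sum_{j\ge K}w(jp)\le\varepsilon$. For $x\in[Kp,(q-K)p]$, the terms with $j\le0$ or $j>q$ contribute at most $\varepsilon$. So $\varphi'\ge2-5\varepsilon$ on this interval, and $\varphi$ increases there by at least
\[
\frac{2-5\varepsilon}{1-3\varepsilon}\,(q-2K)\pi\ge(2+\varepsilon)(q-2K)\pi .
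\]
For large $q$ this exceeds $(N+1)\pi$. Hence $f$ has zeros $z_1<\dots<z_{N+1}$ with
\[
z_{l+1}-z_l\le\frac{\pi}{2-5\varepsilon}<\frac CW .
\]

For (a), take $k=0$ and the interpolation points $z_1,\dots,z_N$. For (c), take the knots $z_1,\dots,z_{N+1}$. In both cases $f$ is a non-zero solution for zero data.

For (b), note that $E(-\Lambda)=E(\Lambda)$. By (a), the square system (\ref{ann}) for $t=(z_1,\dots,z_N)$ is singular. So there is a non-zero $s\in\Sp_0(\Lambda,t)$. Choose $a<z_1$ and $b>z_N$ at distance less than $C/W$ from $z_1$ and $z_N$. Take $N$ interpolation points in $[a,z_1)$ and $N$ in $(z_N,b]$. Then (\ref{SW}) holds, and $s$ vanishes at all interpolation points.
\end{proof}

\end{document}
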